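# Deterministic Universal Measurement Matrices for Generalized Distributed Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Generalized distributed compressive sensing (GDCS) [1] allows arbitrary subsets of $J$ sensors to share sparse components of signals of length $N$. However, its measurement bound is proved for Gaussian matrices, which no sensor can store exactly. We ask whether fixed integer matrices can serve all correlation structures and all supports at once, and how many bits their entries need. For every fixed $d$, we construct explicit matrices with entries of polynomial bit length. They need fewer than $dJ^{1/d}$ extra measurements per sensor, compared with the best matrices tailored to the true structure and supports. This overhead does not depend on the signal length, the sparsity or the number of components. We also show that $\Theta(J^2)$ bits per entry are necessary and sufficient to stay within a constant factor of the measurement bound when $J\le N\le 2^{J^2}$. Without partial common information, $O(\log(JN))$ bits suffice.

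## I. Introduction

Many signals of interest are sparse, and compressive sensing (CS) [2], [3] recovers such signals from a few linear measurements. The measurement matrix can be fixed before the support of the signal is known.

Baron *et al.* [4] introduced distributed compressive sensing (DCS), in which sensors measure separately and a sink node decodes jointly. Each signal consists of information common to all sensors and a private innovation. The exact measurement bound for known supports is given in [4], [5]. Park *et al.* [1] added partial common information, which any subset of the sensors may share, and gave a sufficient number of measurements for the resulting GDCS model.

However, these bounds rely on a separate Gaussian matrix at every sensor. The sensors do not know who shares what, so one set of matrices should work for every correlation structure. Gaussian matrices do so with probability one, but this fact neither exhibits such matrices nor says how accurately they must be stored. *Can universal GDCS matrices be written down, and what word length do they require?*

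The closest earlier work concerns derandomization. The determinants arising in GDCS are symbolic determinants with rank-one coefficient matrices. The hitting sets of Gurjar and Thierauf [6] therefore give matrices that meet the Gaussian bound exactly, but with quasi-polynomial word length. We know of no better published guarantee.

Using subspace designs [7], Chatterjee *et al.* [8] and Kopparty and Saraf [9] recently tested Hall's condition through the rank of an explicit matrix of polynomial size. In the present language, they give each component a prescribed block of indices. Similarly, the explicit codes of [10] imitate random codes under constraints that are constant on blocks. In GDCS the supports are arbitrary, and the sharing sensors may change from one index to the next. Like [7], [9], we measure derivatives at a point, but our analysis needs no blocks.

The contributions of this paper are the following.

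- We give explicit universal matrices of polynomial word length that exceed the exact measurement bound by $O(J^{\epsilon})$ measurements per sensor, for any fixed $\epsilon>0$.
- We show that the same matrices also serve a decoder that does not know the correlation structure.
- We determine the optimal order of the word length at constant-factor overhead, and show that partial common information raises it from logarithmic to quadratic in $J$.

Section II recalls the case of one sensor, and Section III describes the model. Section IV gives the construction and its measurement bound. Section V treats unknown structures, Section VI bounds the word length, and Section VII concludes. The main proofs are in the Appendix.

## II. Compressive Sensing Background

Let $\mathbf y=\Phi\mathbf x$, where $\mathbf x\in\mathbb R^N$ has $K$ nonzero entries and $\Phi$ has $M\le N$ rows. If every $M$ columns of $\Phi$ are independent, then $M\ge K$ suffices when the support is known, and $M\ge 2K$ suffices when it is not.

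Such a matrix is easy to write down. Take a prime $p$ with $N<p\le 2N$ and set $\Phi(a,n)=n^{a-1}\bmod p$. Every maximal minor is nonzero modulo $p$, and hence nonzero. One sensor therefore needs no randomness, no extra measurements and only $O(\log N)$ bits per entry.

As in [1], we take the sparse basis to be the identity and assume noiseless measurements.

## III. Joint Sparse Signal Model

Let $\Lambda=\{1,\dots,J\}$ with $J\ge2$. Sensor $j$ observes
$$
\mathbf x_j=\sum_{\Pi\subseteq\Lambda:\ j\in\Pi}\mathbf z_\Pi\in\mathbb R^N
$$
and transmits $\mathbf y_j=\Phi_j\mathbf x_j\in\mathbb R^{M_j}$. The component $\mathbf z_\Pi$ is full common information if $\Pi=\Lambda$, innovation information if $|\Pi|=1$, and partial common information otherwise. Stacking the signals gives $\mathbf Y=\Phi\mathbf X$, where $\Phi$ is block diagonal. We assume $M_j\ge1$ and write $M(\Gamma)=\sum_{j\in\Gamma}M_j$.

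Following [1], [4], we write $\mathbf X=\mathbf P\Theta$. A *location matrix* $\mathbf P$ is any matrix whose columns are linearly independent and have the form $\mathbf 1_\Pi\otimes\mathbf e_n$. Such a column places a one at index $n$ of every sensor in $\Pi$. The column space of $\mathbf P$ is
$$
V=\bigoplus_{n=1}^N V_n\otimes\mathbf e_n ,
$$
where each $V_n\subseteq\mathbb R^J$ is spanned by zero-one vectors. A decoder that knows $\mathbf P$ can recover every $\mathbf X\in V$ if and only if $\Phi\mathbf P$ has full column rank.

**Definition 1 (Conditional sparsity).** For $\Gamma\subseteq\Lambda$, let $V_\Gamma$ be the space of ensembles in $V$ that vanish at all sensors outside $\Gamma$. Define
$$
K(\Gamma,\mathbf P)=\dim V_\Gamma=\sum_{n=1}^N\dim\left(V_n\cap\mathbb R^\Gamma\right).
$$

**Definition 2 (Sensing design).** A *design* with budget $m\ge J$ and word length $b$ gives each sensor an $m\times N$ integer matrix whose entries have absolute value less than $2^b$. For any measurement tuple with $M(\Lambda)\le m$, sensor $j$ uses its first $M_j$ rows as $\Phi_j$.

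A design is thus fixed before the correlation structure, the supports and the allocation of measurements.

## IV. Theoretical Bound on the Number of Deterministic Measurements

We first record the benchmark, which is an instance of Rado's theorem [11]. We then examine three sensors and pass to the general case.

**Theorem 1 ([11], Exact bound, known $\mathbf P$).** *If $\Phi\mathbf P$ has full column rank for some real matrices $\Phi_j$, then*
$$
M(\Gamma)\ge K(\Gamma,\mathbf P)\quad\text{for all }\Gamma\subseteq\Lambda. \tag{1}
$$
*Conversely, under (1), independent Gaussian matrices give full column rank with probability one.*

Necessity holds because only the sensors in $\Gamma$ see $V_\Gamma$. Sufficiency also follows from Lemma 1 in the Appendix with $d=J-1$, which shows that some maximal minor of $\Phi\mathbf P$ is a nonzero polynomial in the entries of the $\Phi_j$.

The right side of the condition in [1, Theorem 3] is at least $K(\Gamma,\mathbf P)$. Indeed, a column that meets $\Gamma$ and is not counted there is, at its index, the only active column at some sensor outside $\Gamma$. Its coefficient therefore vanishes on $V_\Gamma$, so the counted coefficients determine each element of $V_\Gamma$.

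### A. The network of three sensors

Suppose that each of $\mathbf z_{\{1,2\}}$, $\mathbf z_{\{2,3\}}$ and $\mathbf z_{\{1,3\}}$ has one nonzero entry, and that there is no other information. If the three entries share an index, then (1) allows one measurement per sensor, while the overlap counts of [1] ask for two. Thus (1) can be a strictly more demanding benchmark.

Now place the entries at indices $1,2,3$, and give sensor $j$ a single row $\phi_j$. Then
$$
\det(\Phi\mathbf P)=\phi_1(1)\phi_2(2)\phi_3(3)+\phi_1(3)\phi_2(1)\phi_3(2).
$$
The two terms are the two matchings between values and measurements. A design must prevent such terms from cancelling for every $\mathbf P$. With $J$ sensors there can be exponentially many terms.

We let sensor $j$ form the rational function
$$
f_j(\zeta)=\sum_{n=1}^N\frac{\mathbf x_j(n)}{\zeta+n}
$$
and report its first $M_j$ Taylor coefficients at a point $\zeta_j$. If the points are independent indeterminates, nothing is lost. However, the standard replacement of indeterminates by integers has a word length exponential in their number.

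We therefore use few indeterminates. For three sensors, take the points $T_0$, $T_0+T_1$ and $T_0+2T_1$. Theorem 2 shows that (1) then needs only one change, an extra measurement in the inequality for $\Gamma=\{1,2,3\}$.

### B. The general case

Fix $d\ge1$, and let $k$ be the least positive integer with $\binom{k+d}{d}\ge J$. Since $\binom{k+d}{d}\ge\max\{k+1,(1+k/d)^d\}$, we have $k\le J-1$ and $k\le dJ^{1/d}$. Give the sensors distinct labels $w_j\in\mathbb Z_{\ge0}^d$, each with coordinate sum at most $k$, and put
$$
\ell_j(T)=T_0+w_{j1}T_1+\dots+w_{jd}T_d .
$$

**Definition 3 (Overhead).** For nonempty $\Gamma\subseteq\Lambda$, let $h_\Gamma(r)$ be the dimension of the space of vectors $(p(w_j))_{j\in\Gamma}$, where $p$ ranges over polynomials of degree at most $r$. The *overhead* of $\Gamma$ is
$$
\delta(\Gamma)=\sum_{r\ge1}\bigl(|\Gamma|-h_\Gamma(r)\bigr).
$$

Powers of a linear form that separates the labels give $h_\Gamma(r)\ge\min\{r+1,|\Gamma|\}$. Moreover, the polynomials $\prod_i\binom{u_i}{w_{ji}}$, $j\in\Gamma$, have degree at most $k$. Their values at the labels form a unitriangular matrix when the labels are ordered by coordinate sum. Hence $h_\Gamma(r)=|\Gamma|$ for $r\ge k$, and
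$$
\delta(\Gamma)\le\min\left\{\binom{|\Gamma|-1}{2},\ (k-1)|\Gamma|\right\}. \tag{2}
$$

**Construction 1.** Given $J$, $N$, $m$ and $d$, set
$$
Q=m^2,\qquad \tau=\bigl(2(N+J)\bigr)^{Q},\qquad Z=N+J\tau^{Q^d},\qquad b=Q\lceil\log_2(2Z)\rceil .
$$
Sensor $j$ stores the integer $\zeta_j=\ell_j(\tau,\tau^{Q},\dots,\tau^{Q^d})$ and uses the entries
$$
\Phi_j(a,n)=\left\lfloor\frac{2^b}{(\zeta_j+n)^{a}}\right\rfloor,\qquad 1\le a\le m,\quad 1\le n\le N .
$$

The word length is $b=O\bigl(m^{2d+4}\log(N+J)\bigr)$. For fixed $d$, each entry can be computed in time polynomial in $m$ and $\log N$.

**Theorem 2 (Achievable, deterministic matrices, known $\mathbf P$).** *Use Construction 1. For every location matrix $\mathbf P$ and every measurement tuple with $M(\Lambda)\le m$ such that*
$$
M(\Gamma)\ge K(\Gamma,\mathbf P)+\delta(\Gamma)\quad\text{for all nonempty }\Gamma\subseteq\Lambda, \tag{3}
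$$
*the matrix $\Phi\mathbf P$ has full column rank. Hence every ensemble $\mathbf X=\mathbf P\Theta$ is recovered by solving a linear system.*

The proof is in Appendix A.

Suppose that any matrices at all recover the ensembles in $V$ from the tuple $(M_1,\dots,M_J)$. By (1) and (2), Construction 1 recovers them from
$$
(M_1+k-1,\ \dots,\ M_J+k-1),\qquad k-1<dJ^{1/d},
$$
provided that this tuple fits the budget. In particular, this applies to every tuple allowed by [1, Theorem 3]. Choosing $d\ge1/\epsilon$ gives overhead $O(J^\epsilon)$ per sensor with polynomial word length.

## V. Signal Detection With an Unknown Correlation Structure

In [4], [5], an unknown location matrix costs one more measurement per sensor. The same allowance is enough here. Fix a tuple within the budget of Construction 1, and call $\mathbf P$ *admissible* if
$$
M(\Gamma)\ge K(\Gamma,\mathbf P)+\delta(\Gamma)+|\Gamma|\quad\text{for all nonempty }\Gamma .
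$$

**Corollary 1 (Achievable, unknown $\mathbf P$).** *Let $\mathbf P$ be admissible.*

*(a) For every $n$, we have $V_n=\{v\in\mathbb R^J:\Phi(v\otimes\mathbf e_n)\in\Phi V\}$.*

*(b) For almost every $\Theta$, each solution of $\Phi\mathbf P'\Theta'=\Phi\mathbf P\Theta$ with $\mathbf P'$ admissible satisfies $\mathbf P'\Theta'=\mathbf P\Theta$.*

*Proof.* Replacing one $V_n$ by $\mathbb R^J$ gives the column space of another location matrix and raises $K(\Gamma,\mathbf P)$ by at most $|\Gamma|$. By Theorem 2, $\Phi$ is injective on this larger space. This proves (a).

Let $V'$ be the column space of $\mathbf P'$. There are finitely many location matrices, so for almost every $\Theta$, the relation $\Phi\mathbf P\Theta\in\Phi V'$ implies $\Phi V\subseteq\Phi V'$. Part (a), applied to $\mathbf P'$, then gives $V\subseteq V'$. Since $\Phi$ is injective on $V'$, (b) follows. ∎

Part (b) concerns a single frame and does not give a fast decoder. If $\mathbf P$ stays fixed over $\dim V$ frames with linearly independent value vectors, however, the received vectors span $\Phi V$. Part (a) then finds each $V_n$ by one null space computation, as in the MUSIC method for multiple measurement vectors (see [12]). No search over the $2^J$ sensor sets is needed.

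## VI. Theoretical Bound on the Word Length

The entries in Construction 1 are much longer than those in Section II. We now show that partial common information makes long entries unavoidable.

**Definition 4 (Universality).** Let $C>1$. A design is *$C$-universal* if $\Phi\mathbf P$ has full column rank for every $\mathbf P$ and every tuple within the budget such that $M(\Gamma)\ge C\,K(\Gamma,\mathbf P)$ for all $\Gamma$.

**Theorem 3 (Converse, word length).** *Let $g,t,R$ be positive integers with $g+2t\le J$ and $gR\le N$. Suppose that each sensor in $G=\{1,\dots,g\}$ uses $M_0$ integer rows of word length $b$, where*
$$
M_0\bigl(b+t+1+\log_2(gR)\bigr)\le tgR. \tag{4}
$$
*Then there is a location matrix $\mathbf P$ with*
$$
K(\Gamma,\mathbf P)\le R\,|\Gamma\cap G|+gR\,|\Gamma\setminus G|\quad\text{for all }\Gamma \tag{5}
$$
*such that $\Phi\mathbf P$ does not have full column rank, whatever the other sensors measure.*

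**Theorem 4 (Achievable, word length).** *For every budget, a design with independent entries uniform on $\{0,\dots,2^b-1\}$ is $C$-universal with probability at least $2/3$ if*
$$
b\ge\frac{C}{C-1}\bigl(J^2+\log_2(8JN)\bigr). \tag{6}
$$
*If only location matrices without partial common information are considered, then $J^2$ can be replaced by $\log_2(J+1)$ in (6).*

The proofs are in Appendices B and C.

To compare the two theorems, let $c=\lceil C\rceil$, $N\ge J\ge4$ and $m\ge cJ^2$. Take $g=\lfloor J/2\rfloor$, $t=\lfloor J/4\rfloor$ and $R=1$. Give $c$ rows to each sensor in $G$ and $cg$ rows to each other sensor. With this tuple, a $C$-universal design must handle every $\mathbf P$ satisfying (5). Hence (4) fails, which means that
$$
b>\frac{tg}{c}-t-1-\log_2 g=\frac{J^2}{8c}-O(J).
$$

**Corollary 2 (Optimal word length).** *Fix $C>1$. If $J\le N\le2^{J^2}$ and $m\ge\lceil C\rceil J^2$, then the least word length of a $C$-universal design is $\Theta(J^2)$. For the DCS model it is $O(\log(JN))$.*

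The lower bound does not depend on sensors having only a few rows. Taking $M_0=cR$ in Theorem 3 gives the same bound, less $\log_2R$, for every $R\le N/g$ that the budget permits.

## VII. Conclusions

We showed that GDCS does not need random matrices. One explicit design of polynomial word length serves every correlation structure, every support pattern and every allocation within its budget, at a cost of $O(J^\epsilon)$ extra measurements per sensor. We also showed that the generality of the model has a price, since universal integer matrices need $\Theta(J^2)$ bits per entry at constant-factor overhead.

Two gaps remain for future work. We have not removed the overhead while keeping the word length polynomial, and our explicit word length is far above the nonconstructive one in Theorem 4. The results concern exact recovery and make no claim of stability under noise.

## Appendix

### A. Proof of Theorem 2

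We first treat the points as indeterminates and then replace them by integers. Let $F=\mathbb Q(T_0,\dots,T_d)$. Let $\Psi$ be the block diagonal matrix over $F$ with
$$
\Psi_j(a,n)=(\ell_j+n)^{-a},\qquad 1\le a\le M_j,\quad 1\le n\le N .
$$

The following lemma holds for arbitrary rational subspaces. Its proof differentiates a kernel vector with respect to the parameters, in the spirit of the Grauert–Mülich theorem [13]. The final count is modeled on Castelnuovo's genus bound, as used for the rank of webs in [14]. Neither result is needed in the proof.

**Lemma 1 (A kernel vector forces a large subspace).** *Let $V$ be any subspace of $\mathbb Q^{JN}$. Suppose that $\mathbf X\in V\otimes F$ is nonzero and $\Psi\mathbf X=0$. Then $\Gamma=\{j:\mathbf x_j\ne0\}$ satisfies*
$$
\dim V_\Gamma\ge M(\Gamma)+1-\delta(\Gamma). \tag{7}
$$

*Proof.* Put $W=V_\Gamma\otimes F$. Kernels of rational matrices commute with field extension, so $\mathbf X\in W$. Since $W$ has a basis of constant vectors, it is closed under each entrywise derivative $\partial_i=\partial/\partial T_i$.

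*Step 1: moments.* For $\mathbf U=(\mathbf u_j)\in W$, $j\in\Gamma$ and $a\ge0$, define
$$
\mu_{j,a}(\mathbf U)=(-1)^a\,a!\sum_{n=1}^N\frac{\mathbf u_j(n)}{(\ell_j+n)^{a+1}} .
$$
With the convention $w_{j0}=1$, the product rule gives
$$
\partial_i\bigl(\mu_{j,a}(\mathbf U)\bigr)=\mu_{j,a}(\partial_i\mathbf U)+w_{ji}\,\mu_{j,a+1}(\mathbf U),\qquad 0\le i\le d. \tag{8}
$$
For $j\in\Gamma$, let $\nu_j$ be the least $a$ with $\mu_{j,a}(\mathbf X)\ne0$. It exists because $\mathbf x_j\neq0$ and the first $N$ moments form a nonsingular Vandermonde system. Since $\Psi\mathbf X=0$, we have $\nu_j\ge M_j$.

*Step 2: a chain of spaces.* For $r\ge0$, let $E_r$ be the $F$-vector space of arrays $s=(s_{j,a})_{j\in\Gamma,\,a\in\mathbb Z}$ with the following two properties.

1. Some $\mathbf U\in W$ satisfies $s_{j,a}=\mu_{j,a}(\mathbf U)$ for all $j\in\Gamma$ and all $a\ge0$.
2. We have $s_{j,a}=0$ whenever $a<\nu_j-r$.

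Entries with $a<0$ are restricted only by the second property. For $r\ge\max_j\nu_j$, an array in $E_r$ is determined by $\mathbf U$ and by its entries with $\nu_j-r\le a<0$. Therefore
$$
\dim E_r\le\dim V_\Gamma+\sum_{j\in\Gamma}(r-\nu_j)\le\dim V_\Gamma+r|\Gamma|-M(\Gamma). \tag{9}
$$

*Step 3: growth of the chain.* Define the $F$-linear map $\lambda_r:E_r\to F^\Gamma$ by $\lambda_r(s)_j=s_{j,\nu_j-r}$. For $r\ge1$ its kernel is $E_{r-1}$. Also define operations on arrays by
$$
(\nabla_is)_{j,a}=w_{ji}\,s_{j,a+1}-\partial_is_{j,a},\qquad 0\le i\le d .
$$

Let $s\in E_r$ have the first property with $\mathbf U$. By (8), $\nabla_is$ has the first property with $-\partial_i\mathbf U$. If $a<\nu_j-r-1$, both terms of $(\nabla_is)_{j,a}$ vanish. If $a=\nu_j-r-1$, the second term vanishes. Hence
$$
\nabla_is\in E_{r+1},\qquad \lambda_{r+1}(\nabla_is)_j=w_{ji}\,\lambda_r(s)_j. \tag{10}
$$

Let $s^0$ be the moment array of $\mathbf X$, extended by zeros for $a<0$. Then $s^0\in E_0$, and every entry of $\gamma=\lambda_0(s^0)$ is nonzero. Apply any sequence of $r$ of the operations $\nabla_0,\dots,\nabla_d$ to $s^0$. By (10) and $w_{j0}=1$, the image of $\lambda_r$ contains $(\gamma_j\,p(w_j))_{j\in\Gamma}$ for every monomial $p$ of degree at most $r$. Thus $\lambda_r$ has rank at least $h_\Gamma(r)$. Summing these ranks and using $h_\Gamma(0)=1$ gives
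$$
\dim E_r\ge\sum_{\rho=0}^r h_\Gamma(\rho)\ge1+r|\Gamma|-\delta(\Gamma). \tag{11}
$$
Comparing (9) and (11) for large $r$ proves (7). ∎

*Remark.* The lemma is sharp for every $\Gamma$. Let $M_j=M_0\ge k$ on $\Gamma$ and $N>M_0$. For $j\in\Gamma$ and $n\le M_0+1$, put
$$
\mathbf x_j(n)=(-1)^n\binom{M_0}{n-1}(\ell_j+n)^{M_0},
$$
and let all other entries be zero. Each measurement is an $M_0$th difference of a polynomial of lower degree, so $\Psi\mathbf X=0$. Let $V$ be spanned by the coefficient vectors of $\mathbf X$. Its dimension equals that of the span of the entries of $\mathbf X$, which is the span of the $\ell_j^r$ with $j\in\Gamma$ and $r\le M_0$. This dimension is $\sum_{r\le M_0}h_\Gamma(r)=M(\Gamma)+1-\delta(\Gamma)$.

We now prove Theorem 2. Assume (3), and let $D$ be the number of columns of $\mathbf P$. Then $D=K(\Lambda,\mathbf P)\le m$. Apply Lemma 1 to the rational column space of $\mathbf P$. Since (7) contradicts (3), the matrix $\Psi\mathbf P$ has a nonzero $D\times D$ minor $\Delta(T)$.

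Each entry of $\Psi\mathbf P$ in the column $\mathbf 1_\Pi\otimes\mathbf e_n$ is either $0$ or $(\ell_j+n)^{-a}$ with $1\le a\le M_j$. Multiply that column by $\prod_j(\ell_j+n)^{M_j}$. Every nonzero entry becomes a product of at most $m-1$ factors $\ell_j+n$, each with nonnegative coefficients summing to at most $N+J$. The minor becomes a nonzero polynomial $H\in\mathbb Z[T]$ of degree less than $Q$. Its coefficients have absolute value at most $m!\,(N+J)^Q<\tau$.

The Kronecker substitution $T_i=u^{Q^i}$ keeps the monomials of $H$ distinct. A nonzero integer root of an integer polynomial divides its lowest nonzero coefficient, so $u=\tau$ is not a root. Thus $|H|\ge1$ at the point $T^*=(\tau,\tau^Q,\dots,\tau^{Q^d})$. At this point $\ell_j+n=\zeta_j+n\le Z$, so each column multiplier is at most $Z^m$. It follows that
$$
|\Delta(T^*)|\ge Z^{-Q}.
$$

Finally, the entries of $\Psi(T^*)\mathbf P$ and of $2^{-b}\Phi\mathbf P$ lie in $[0,1]$, and corresponding entries differ by less than $2^{-b}$. By the Leibniz formula, corresponding $D\times D$ minors differ by at most
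$$
m\cdot m!\cdot2^{-b}<2^{Q-b}\le Z^{-Q}.
$$
Hence $\Phi\mathbf P$ has a nonzero $D\times D$ minor. ∎

### B. Proof of Theorem 3

We find a small integer vector that each sensor in $G$ cannot see, and then represent these vectors as a GDCS ensemble.

*Step 1: kernel vectors.* We use the pigeonhole argument of Siegel's lemma. There are $2^{tgR}$ vectors that are supported on the first $gR$ indices and have entries in $\{0,\dots,2^t-1\}$. For $j\in G$, they have fewer than $(gR\,2^{b+t+1})^{M_0}$ images under $\Phi_j$. By (4), two images coincide. The difference of the two vectors is a nonzero integer vector $\mathbf x_j$ with $\Phi_j\mathbf x_j=0$ and entries of absolute value less than $2^t$.

*Step 2: choice of sensors.* For $A\subseteq G$, let $S(A)$ be the union of the supports of the $\mathbf x_j$ with $j\in A$. Since $|S(G)|\le R|G|$, there is an inclusion-minimal nonempty set $A$ with $|S(A)|\le R|A|$. Every proper subset $A'$ of $A$ satisfies $|S(A')|\ge R|A'|$.

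Let $\mathbf X$ consist of $\mathbf x_j$ for $j\in A$ and of zero signals at all other sensors. Then $\mathbf X\ne0$ and $\Phi\mathbf X=0$, whatever the sensors outside $G$ measure.

*Step 3: the location matrix.* We use a doubling chain, a standard way to obtain large numbers from zero-one matrices (see [15] for stronger constructions). Choose distinct sensors $p_0,\dots,p_{t-1},q_0,\dots,q_{t-1}$ outside $G$.

Fix $n\in S(A)$, and let $v\in\mathbb Z^J$ list the entries of $\mathbf X$ at index $n$. For $0\le i<t$, let $B_i$ be the set of sensors $j$ for which the binary expansion of $|v_j|$ contains $2^i$. Let $V_n$ be spanned by the indicator vectors of the sets
$$
\begin{aligned}
\Pi^0&=\{p_0,\dots,p_{t-1}\},\\
\Pi_i^+&=\{p_i,q_i\}\cup\{j\in B_i:v_j>0\},\\
\Pi_i^-&=\{q_i\}\cup\{p_l:l>i\}\cup\{j\in B_i:v_j<0\}.
\end{aligned}
$$
Give these sets the values $\sigma$, $\alpha_i$ and $\beta_i$, respectively. Sensor $q_i$ observes $\alpha_i+\beta_i$, and sensor $p_i$ observes $\sigma+\alpha_i+\sum_{l<i}\beta_l$. By induction on $i$, all these observations vanish exactly when $\alpha_i=-\beta_i=-2^i\sigma$ for every $i$. In that case each sensor $j\in G$ observes $-\sigma v_j$. Therefore
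$$
V_n\cap\mathbb R^G=\mathbb Rv .
$$
Put $V_n=0$ for $n\notin S(A)$, and form $\mathbf P$ by choosing a basis of each $V_n$ from its indicator vectors. Then $\mathbf X\in V$, so $\Phi\mathbf P$ does not have full column rank.

*Step 4: conditional sparsity.* For $\Gamma\subseteq G$, the number $K(\Gamma,\mathbf P)$ counts the indices in $S(A)$ at which every sensor of $A\setminus\Gamma$ observes zero. It is zero if $\Gamma\cap A=\emptyset$. Otherwise, Step 2 gives
$$
K(\Gamma,\mathbf P)=|S(A)|-|S(A\setminus\Gamma)|\le R\,|\Gamma\cap A| .
$$
Adding one sensor to any set $\Gamma$ raises $K(\Gamma,\mathbf P)$ by at most $|S(A)|\le gR$. This proves (5). ∎

### C. Proof of Theorem 4

Suppose that the design fails for some tuple and some $\mathbf P$. Take a nonzero $\mathbf X\in V$ with $\Phi\mathbf X=0$. Let $\Gamma=\{j:\mathbf x_j\ne0\}$, $L=M(\Gamma)$ and $W=V_\Gamma$. Then $1\le\dim W\le L/C$. We bound the probability that such an $\mathbf X$ exists for fixed $\Gamma$, $(M_j)_{j\in\Gamma}$ and $W$, and then take a union bound.

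Reveal the $L$ rows of the sensors in $\Gamma$ one at a time, and track their common kernel inside $W$. Call a row of sensor $j$ *idle* if the current kernel contains an ensemble that is nonzero at sensor $j$, but the row does not reduce the kernel. A random row is orthogonal to a fixed nonzero vector with probability at most $2^{-b}$. Hence, given the earlier rows, each row is idle with probability at most $2^{-b}$.

If $\mathbf X$ exists, every row either reduces the kernel or is idle. At least $L(1-1/C)$ rows must then be idle. Summing over the possible sets of idle rows, this has probability at most $2^L\,2^{-bL(1-1/C)}$.

For a given $L$, there are at most $J^L$ choices of $\Gamma$ and $(M_j)_{j\in\Gamma}$, since every $M_j\ge1$. The space $W$ has at most $L$ nonzero summands $(V_n\cap\mathbb R^\Gamma)\otimes\mathbf e_n$. Each is specified by $n$ and by a $J\times J$ zero-one matrix whose columns span $V_n$. Listing the summands with repetition shows that there are at most $(N2^{J^2})^L$ choices of $W$. By (6), the failure probability is at most
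$$
\sum_{L\ge1}\left(2JN\,2^{J^2}\,2^{-b(1-1/C)}\right)^L\le\sum_{L\ge1}4^{-L}=\frac13 .
$$

Without partial common information, $V_n\cap\mathbb R^\Gamma$ is spanned by some of the vectors $\mathbf 1_{\{j\}}$ and possibly $\mathbf 1_\Gamma$. Then $W$ has a basis of at most $L$ vectors drawn from a list of $N(J+1)$. The factor $2^{J^2}$ can therefore be replaced by $J+1$. ∎
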